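\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Pic}{\mathcal{E}}

\title{How many posterior draws make a confidence band?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

A nonparametric posterior distribution is usually reported by simulating from it and plotting the curves. Szab\'o, van der Vaart and van Zanten \cite{SVZ} illustrate their theory of adaptive credible balls in this way, keeping the 95\% of 2000 draws that lie nearest to the posterior mean. In their rejoinder \cite{Rej} they stress that the plotted region is not the set to which their theorems apply. They leave open how many draws to make, and why discarding draws by a quite different norm gives much the same picture. They also ask for results on bands, and on other priors.

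We take the plotted region itself as the confidence set. Our first main result holds for \emph{every} prior. If the posterior contracts at the minimax rate in the uniform norm, with polynomially small error probability, then the region swept out by polynomially many draws is an honest confidence band, without being enlarged. Over self-similar functions, adaptive contraction of this kind is equivalent to the picture being an honest band of adaptive width. Our second main result gives the exact exponent for the empirical and hierarchical Bayes posteriors of \cite{SVZ,Rej}. For self-similar functions of H\"older smoothness $\beta$ and ill-posedness $p$, coverage jumps from zero to one at
\[
N=n^{2\beta/(1+2\beta+2p)^2+o(1)}
\]
draws, whichever weighted sequence norm is used for discarding. Earlier work is discussed in the last section.

\section{The plotted region}

On the circle $\T=\mathbb R/\mathbb Z$, with distance $d$, let $\phi_1=1$, $\phi_{2j}(x)=\sqrt2\cos 2\pi jx$ and $\phi_{2j+1}(x)=\sqrt2\sin2\pi jx$. We identify $f=\sum_i\theta_i\phi_i$ with its coefficients. As in \cite{SVZ} we observe
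\[
X_i=\kappa_i\theta_{0,i}+n^{-1/2}Z_i,\qquad \kappa_i=i^{-p},\quad i=1,2,\dots,
\]
where $p\ge0$ and the $Z_i$ are independent standard normal variables. The operator that multiplies $\theta_i$ by $\kappa_i$ is denoted by $K$.

A prior is a Borel probability measure on $C(\T)$, possibly depending on $n$. Given $X$, let $f_1,\dots,f_N$ be independent draws from the posterior $\Pi(\cdot\,|X)$. The \emph{picture} is the family of intervals
\[
\Pic_N(x)=\Bigl[\min_{1\le j\le N}f_j(x),\ \max_{1\le j\le N}f_j(x)\Bigr],\qquad x\in\T.
\]
We write $f\in\Pic_N$ if $f(x)\in\Pic_N(x)$ for all $x$, and $|\Pic_N|$ for the length of the longest interval. The probability $P_{f_0}$ refers to both the data and the simulation.

Let $\Delta_l$ be Littlewood--Paley operators: $\Delta_0+\dots+\Delta_l$ multiplies frequency $j$ by $\chi(j/2^l)$, for a smooth even $\chi$ that is one on $[-1,1]$ and zero off $[-2,2]$. The H\"older--Zygmund norm is $\|f\|_{C^\beta}=\sup_l2^{l\beta}\|\Delta_lf\|_\infty$. Throughout, $\beta$ belongs to a fixed interval $[\beta_1,\beta_2]\subset(0,\infty)$, and
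\[
\rho_\beta=1+2\beta+2p,\qquad \varepsilon_{n,\beta}=\Bigl(\frac{\log n}{n}\Bigr)^{\beta/\rho_\beta}.
\]
The second quantity is the minimax rate in the uniform norm. Honest bands cannot adapt over full H\"older balls \cite{Low}, and therefore we shall use the self-similar classes
\[
\F_{\beta,M}=\Bigl\{f:\ \|f\|_{C^\beta}\le M,\ \ \sum_{i\ge m}\theta_i^2\ge M^{-2}m^{-2\beta}\text{ for all }m\ge1\Bigr\}.
\]
Every function satisfies
\begin{equation}\label{tail}
\sum_{i\ge m}\theta_i^2\lesssim\|f\|_{C^\beta}^2\,m^{-2\beta}.
\end{equation}
Thus the members of $\F_{\beta,M}$ have polished tails: a fixed fraction of this sum comes from the indices $m\le i\le Cm$. It also follows that $\F_{\beta,2M}$ contains a $C^\beta$-ball of fixed radius around every member of $\F_{\beta,M}$.

One property of the basis is used repeatedly. For a summable sequence $(b_i)$ with $\mathrm{TV}(b)=\sum_i|b_i-b_{i+1}|$,
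\begin{equation}\label{kernel}
\Bigl|\sum_ib_i\phi_i(x)^2-\sum_ib_i\Bigr|\lesssim \mathrm{TV}(b),\qquad
\Bigl|\sum_ib_i\phi_i(x)\phi_i(y)\Bigr|\lesssim\frac{\mathrm{TV}(b)}{d(x,y)}.
\end{equation}
Indeed, replacing every $b_{2j+1}$ by $b_{2j}$ costs $O(\mathrm{TV}(b))$ and turns the kernel into $b_1+2\sum_jb_{2j}\cos2\pi j(x-y)$, which can be summed by parts. For the inequalities of Anderson, Borell, Dudley and Slepian we refer to \cite{GNbook}.

\section{Arbitrary priors: Contraction versus coverage}

A contraction rate bounds the spread of the posterior from above, whereas coverage needs a bound from below. Such lower bounds are usually derived from the form of the prior. For the uniform norm they follow from contraction itself. A posterior that contracts in a neighbourhood of $f_0$ must follow the data when a bump is added to $f_0$. A bump carries little evidence, and so the posterior can follow only if it gave the bump some mass to begin with.

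\begin{theorem}\label{main}
For every $\delta>0$ there are constants $c,C>0$, depending only on $\delta,p,\beta_1,\beta_2$, with the following property. Let $2\le N\le e^n$, and set
\[
k=\bigl\lceil (n/\log N)^{1/\rho_\beta}\bigr\rceil,\qquad w=ck^{-\beta}.
\]
For an arbitrary prior and an arbitrary $f_0\in C(\T)$, define
\[
\eta=\sup_h\E_h\Pi\bigl(\|f-h\|_\infty>w\,|X\bigr),\qquad
r=\sup_h\sup_x\E_h\int|f(x)-h(x)|\,d\Pi(f|X),
\]
where $h$ ranges over the ball $\|h-f_0\|_{C^\beta}\le\delta$. Then
\begin{align}
P_{f_0}\bigl(f_0-w\in\Pic_N\text{ and }f_0+w\in\Pic_N\bigr)&\ge1-Ck\,(\eta+1/N),\label{simul}\\
\inf_xP_{f_0}\bigl([f_0(x)-w,f_0(x)+w]\subset\Pic_N(x)\bigr)&\ge1-C\bigl(\min(\eta,r/w)+1/N\bigr).\label{point}
\end{align}
\end{theorem}

\begin{proof}
We first construct the bumps. For $x\in\T$ let
\[
\psi_x=\sum_{k<j<3k}\Bigl(1-\frac{|j-2k|}k\Bigr)\bigl(\phi_{2j}(x)\phi_{2j}+\phi_{2j+1}(x)\phi_{2j+1}\bigr).
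\]
This is $2\cos4\pi k(\cdot-x)$ times a Fej\'er kernel, whence $\|\psi_x\|_1\le2$. The function $K^{-2}\psi_x$ is at least $2k(2k)^{2p}$ at $x$, and at most $2k(6k)^{2p}$ in absolute value everywhere. Normalize it to take the value 2 at $x$. Since its degree is below $3k$, Bernstein's inequality shows that it exceeds 1 on an arc around $x$ of length of the order $1/k$. We obtain a partition of $\T$ into $J\asymp k$ equal arcs $I_j$, with midpoints $x_j$, and trigonometric polynomials $u_j$ of degree below $3k$ and integral zero, such that
\begin{equation}\label{bump}
u_j\ge1\text{ on }I_j,\qquad \|u_j\|_\infty\lesssim1,\qquad \|K^2u_j\|_1\le2k^{-1-2p}.
\end{equation}
For later use, Parseval's identity and \eqref{kernel} also give
\begin{equation}\label{bump2}
\|u_j\|_2^2\lesssim 1/k,\qquad |u_j(y)|\lesssim\frac1{k\,d(x_j,y)}.
\end{equation}

Next let $g$ be any trigonometric polynomial, and put $T(f)=n\langle K^2g,f-f_0\rangle$. By Bayes's formula, $\Pi(\cdot\,|X+Kg)$ has a density proportional to $e^T$ relative to $\Pi(\cdot\,|X)$. If $|T|\le D$ on two sets $B_0$ and $B_1$, then the integral of $e^T$ over $B_1$ is at most $e^D\Pi(B_1|X)$, and its total integral is at least $e^{-D}\Pi(B_0|X)$. Hence
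\begin{equation}\label{tilt}
\Pi(B_1|X)\ge e^{-2D}\,\Pi(B_0|X)\,\Pi(B_1|X+Kg).
\end{equation}

Take $g=\pm2wu_j$ and $D=\frac14\log N$. By \eqref{bump},
\[
\|g\|_{C^\beta}\lesssim wk^\beta=c,\qquad n\|K^2g\|_1\bigl(w+\|g\|_\infty\bigr)\lesssim c^2nk^{-\rho_\beta}\le c^2\log N.
\]
Choose $c$ so that the first quantity is at most $\delta$ and the second at most $D$. Then $|T|\le D$ on the uniform balls $B_0$ and $B_1$ of radius $w$ around $f_0$ and $f_0+g$. Under $P_{f_0}$ the sequence $X+Kg$ has law $P_{f_0+g}$. By Markov's inequality, both probabilities on the right of \eqref{tilt} are therefore at least $1/2$, except on an event of probability at most $4\eta$. Off this event,
\begin{equation}\label{mass}
\Pi(B_1|X)\ge\frac1{4\sqrt N},
\end{equation}
and the chance that no draw falls in $B_1$ is at most $e^{-\sqrt N/4}\lesssim1/N$. For the positive sign, every member of $B_1$ is at least $f_0+w$ on the whole arc $I_j$. For the negative sign it is at most $f_0-w$ there. Summing over the two signs gives \eqref{point} with $\eta$, and summing also over $j$ gives \eqref{simul}.

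To obtain \eqref{point} with $r/w$, let $x\in I_j$. For $h=f_0$ and $h=f_0+g$, replace the ball around $h$ by
\[
\Bigl\{f:\ |f(x)-h(x)|\le w,\ \ \int|K^2g|\,|f-h|\le w\|K^2g\|_1\Bigr\}.
\]
We still have $|T|\le D$ on these sets. Under $h$ the expected posterior probability of the complement is at most $2r/w$. The argument is completed as before.
\end{proof}

If the posterior contracts at the rate $\varepsilon_{n,\beta}$, then $w$ exceeds this rate as soon as $N$ is a sufficiently high power of $n$. Because plotting requires no knowledge of $\beta$, the conclusion carries over to adaptive priors.

\begin{corollary}\label{equiv}
For any sequence of priors the following are equivalent. In both statements the inequality is required for all $n\ge2$, $\beta\in[\beta_1,\beta_2]$ and $f_0\in\F_{\beta,M}$.
\begin{itemize}
\item[(i)] For all $M,b>0$ there is a constant $C$ such that
\[
\E_{f_0}\Pi\bigl(\|f-f_0\|_\infty>C\varepsilon_{n,\beta}\,|X\bigr)\le Cn^{-b}.
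\]
\item[(ii)] For all $M,b>0$ and every sufficiently large $a$ there is a constant $C$ such that, with $N=\lceil n^a\rceil$,
\[
P_{f_0}\bigl(f_0\in\Pic_N,\ |\Pic_N|\le C\varepsilon_{n,\beta}\bigr)\ge1-Cn^{-b}.
\]
\end{itemize}
\end{corollary}

\begin{proof}
Assume (i); it suffices to consider large $n$. Choose $\delta$ so that the balls in Theorem~\ref{main} are contained in $\F_{\beta,2M}$, and apply (i) with $2M$ and $b+1$. Since $w\gtrsim a^{\beta/\rho_\beta}\varepsilon_{n,\beta}$, we have $\eta\lesssim n^{-b-1}$ for large $a$. As $k\lesssim n$, coverage follows from \eqref{simul} if also $a\ge b+1$. For the width, apply (i) with exponent $a+b$ to each of the $N$ draws. Conversely, the event in (ii) implies $\|f_1-f_0\|_\infty\le C\varepsilon_{n,\beta}$, which gives (i).
\end{proof}

At the end of Section~\ref{exact} we give an adaptive prior that satisfies (i), and show that a power of $n$ in (ii) cannot be replaced by $n^{o(1)}$.

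Inequality \eqref{point} is informative for a fixed number of draws. If the pointwise risk is of the minimax order, $r\lesssim n^{-\beta/\rho_\beta}$, then the expected length of the set where the picture misses $f_0$ is $O((\log N)^{-\beta/\rho_\beta})$, uniformly in $n\ge\log N$. This is coverage at most points, as advocated in \cite{CLM,LowMa}. By \eqref{mass}, the ordinary equal-tailed credible interval for $f(x)$ of level $1-\gamma$ then misses with probability $O((\log(1/\gamma))^{-\beta/\rho_\beta})$, again for every prior.

The same inequality shows that one can draw too often. Suppose that the posterior contracts at the minimax rate uniformly over full $C^{\beta_1}$-balls. For large $a$, the picture of $n^a$ draws then has width at least $\varepsilon_{n,\beta_1}$, however smooth $f_0$ may be. A prior that adapts over full H\"older balls thus ends up displaying the nonadaptive band.

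The use of a local norm is essential. For $p=0$, take a prior that satisfies the usual prior mass and entropy conditions for the $\ell^2$-rate $n^{-\beta/\rho_\beta}$. Give it weight $\exp(-n^{1/\rho_\beta})$ and put the remaining mass at one function $h$. The rate is unchanged, but under $f_0=h+n^{-1/2}$ polynomially many draws all equal $h$, with probability tending to one.

\section{Density estimation}

Gaussian noise entered only through \eqref{tilt}. In density estimation a coupling can take its place.

\begin{theorem}
Let the data be a random sample of size $n$ from a continuous density $f_0\ge c_0>0$ on $\T$, and let the prior be any distribution on continuous densities. Then \eqref{simul} holds with $p=0$, with $h$ ranging over densities, and with constants that depend also on $c_0$.
\end{theorem}

\begin{proof}
Take $g$, $D$ and the balls $B_0,B_1$ as in the proof of Theorem~\ref{main}. For small $c$ the function $f_0+g$ is a density, and $|\log(f/f_0)|\le C_1w$ on $B_0\cup B_1$, with $C_1$ free of $c$. Couple samples $Y$ from $f_0$ and $Y'$ from $f_0+g$ so that the pairs $(Y_i,Y_i')$ are independent and differ with probability $\|g\|_1/2\le2w/k$. Let $S$ be the number of pairs that differ. The log likelihood ratios of $f$ to $f_0$ in the two samples differ by at most $2C_1wS$, uniformly on $B_0\cup B_1$. If $S\le S_0=D/(2C_1w)$, then the posterior odds of $B_1$ to $B_0$ differ by a factor of at most $e^{2D}$. This gives \eqref{tilt}, with $Y$ and $Y'$ in place of $X$ and $X+Kg$.

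For small $c$ we have $\E S\le 2nw/k\le2c^2(\log N)/w\le e^{-2}S_0$, and $S_0\ge\log N$. Chernoff's bound gives $P(S>S_0)\le e^{-S_0}\le1/N$. The rest of the proof is unchanged.
\end{proof}

\section{Contraction without error bounds}

Because of the factor $k$ in \eqref{simul}, simultaneous coverage at a given function uses a bound on the error probability. Many contraction theorems assert only convergence to zero, for one true function at a time, and with extra logarithms in the rate. Even this is enough for simultaneous coverage of most functions, at the price of a quasi-polynomial number of draws.

We return to the sequence model. Fix $\beta$ and $f_*\in C^\beta$, and let $Q$ be the law of $f_*+\sum_i\tau_i\xi_i\phi_i$, for independent standard normal $\xi_i$ and $\tau_i^2=i^{-1-2\beta}/\log(i+1)$. This measure only serves to define ``most,'' and is unrelated to the prior. By Bernstein's inequality, the uniform norm of a trigonometric polynomial of degree $m$ is comparable to its largest absolute value on a grid of $O(m)$ points. Applied to each $\Delta_l$ of the random series, this and the Borel--Cantelli lemma show that $Q(C^\beta)=1$.

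\begin{theorem}\label{weak}
Let $t>0$ and $w=\varepsilon_{n,\beta}(\log n)^t$. Suppose that a sequence of priors satisfies $\E_{f_0}\Pi(\|f-f_0\|_\infty>w\,|X)\to0$ for $Q$-almost every $f_0$. If $\log N\ge(\log n)^{(1+t)\rho_\beta/\beta}$, then
\[
\int P_{f_0}(f_0\in\Pic_N)\,dQ(f_0)\to1.
\]
\end{theorem}

\begin{proof}
Let $\bar P=\int P_{f_0}\,dQ(f_0)$ and $m=(n/\log n)^{1/\rho_\beta}$. Define the linear estimator $\check f(X)$ by applying $\sum_{2^l\le m}\Delta_l$ to the series $\sum_i\kappa_i^{-1}X_i\phi_i$. For $f_0\in C^\beta$ its bias is $O(m^{-\beta})$, and its random part is $O_P((m^{1+2p}\log m/n)^{1/2})$, both in the uniform norm. These are $o_P(w)$. By dominated convergence the set of data sequences
\[
G=\bigl\{z:\ \Pi\bigl(\|f-\check f(z)\|_\infty\le2w\,|\,z\bigr)\ge1/2\bigr\}
\]
satisfies $\bar P(G)\to1$.

Construct the $u_j$ as before, now with $k=\lfloor(w\log n)^{-1/\beta}\rfloor$, and put $g_j=8wu_j$. By \eqref{bump2}, the indices can be split into a bounded number of families such that $|u_{j'}|\le1/2$ on $I_j$ for distinct $j,j'$ in one family. Fix a family. Let $\mathcal G_j$ consist of $g_j$ and the differences $g_j-g_{j'}$, for $j'\ne j$ in the family. Every $g\in\mathcal G_j$ is at least $4w$ on $I_j$. Since $k=o(m)$, it also satisfies $\check f(z+Kg)=\check f(z)+g$. Define
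\[
A_j=\{z\in G:\ z+Kg\notin G\text{ for all }g\in\mathcal G_j\}.
\]

If $X\in G\setminus A_j$, then $X+Kg\in G$ for some $g\in\mathcal G_j$. Apply \eqref{tilt}, with $T$ centered at $\check f(X)$, to the balls of radius $2w$ around $\check f(X)$ and $\check f(X)+g$. We can take
\[
D\lesssim nw^2k^{-1-2p}\asymp(\log n)^{(1+t)\rho_\beta/\beta-1}=o(\log N).
\]
Thus the functions that are at least $\check f(X)+2w$ on $I_j$ have posterior probability at least $N^{-1/2}/4$. If $X\in G\setminus\bigcup_jA_j$, then with probability tending to one there is such a draw for every $j$. It lies above $f_0$ on $I_j$ when $\|\check f(X)-f_0\|_\infty\le w$. The lower edge of the picture is treated with $-g_j$. It remains to show that $\bar P(\bigcup_jA_j)\to0$.

The translates $A_j+Kg_j$ are contained in $G^c$, and they are \emph{disjoint}. Indeed, suppose that $z+Kg_j=z'+Kg_{j'}$, with $z\in A_j$, $z'\in A_{j'}$ and $j\ne j'$. Then $z+K(g_j-g_{j'})=z'\in G$, contrary to the definition of $A_j$.

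Under $\bar P$ the $X_i$ are independent normal variables with variances $\kappa_i^2\tau_i^2+1/n$. By \eqref{bump2}, the square Cameron--Martin norm of $Kg_j$ satisfies
\[
v_j\lesssim k^{1+2\beta}(\log n)\|g_j\|_2^2\lesssim k^{2\beta}w^2\log n\le 1/\log n.
\]
Furthermore, $\bar P(A_j+Kg_j)=\int_{A_j}e^{-U_j-v_j/2}\,d\bar P$, for a variable $U_j\sim N(0,v_j)$. There are $O(n)$ indices, so $\max_j(U_j+v_j/2)\le C$ with probability tending to one, for a large constant $C$. We conclude that
\[
\bar P\Bigl(\bigcup_jA_j\Bigr)\le e^C\sum_j\bar P(A_j+Kg_j)+o(1)\le e^C\bar P(G^c)+o(1)\to0.\qedhere
\]
\end{proof}

This theorem says nothing about the width, which depends on the far tails of the posterior.

\section{Empirical and hierarchical Bayes: The exact exponent}\label{exact}

The exponent $a$ in Corollary~\ref{equiv} depends on the prior and on $M$. For the priors $\Pi_\alpha=\bigotimes_iN(0,i^{-1-2\alpha})$ of \cite{SVZ,Rej} the required exponent can be found exactly, and it is free of $M$.

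We let $\alpha$ range over $[\alpha_0,A]$, where $0<\alpha_0<\beta_1\le\beta_2<A$. Put
\[
k_\alpha=n^{1/\rho_\alpha},\qquad \lambda_i=(k_\alpha/i)^{\rho_\alpha},\qquad q_i=\frac{\lambda_i}{1+\lambda_i},\qquad\sigma_i^2=\frac{q_i}{n\kappa_i^2}.
\]
Given $\alpha$ and $X$, the $\theta_i$ are independent $N(q_iX_i/\kappa_i,\sigma_i^2)$ variables. Write $\hat f_\alpha$ for the mean and $s_\alpha^2=\sum_i\sigma_i^2$. The empirical Bayes posterior uses a maximizer $\hat\alpha$ of the marginal likelihood. The hierarchical posterior uses a fixed hyperprior density that is bounded away from zero and infinity. We abbreviate $\hat f=\hat f_{\hat\alpha}$ and $\hat s=s_{\hat\alpha}$.

We now allow draws to be discarded, and form $\Pic_N$ from those that remain. Let $\tilde f=\sum_i\tilde\theta_i\phi_i$ be the mean of the posterior in use, and fix $\pi_0>0$. We call a rule \emph{admissible} if, with probability tending to one, it keeps all draws in some set $R=R(X)$ of posterior probability at least $\pi_0$, where membership of $R$ depends on $\theta$ only through the sequence $(|\theta_i-\tilde\theta_i|)$. An example is to keep the 95\% of the draws nearest to $\tilde f$ in any weighted $\ell^q$-norm. This includes the $\ell^2$-norm of \cite{SVZ} and the $\mathbb H$-norms of \cite{CN,Ray}.

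\begin{theorem}\label{sharp}
Let $N=\lceil n^a\rceil$, for fixed $a>0$, and set
\[
a_\beta=\frac{2\beta}{(1+2\beta+2p)^2}.
\]
For either posterior, any admissible rule and all $M,\delta>0$, the following hold uniformly in $\beta\in[\beta_1,\beta_2]$ and $f_0\in\F_{\beta,M}$.
\begin{itemize}
\item[(i)] The coverage $P_{f_0}(f_0\in\Pic_N)$ tends to one if $a\ge a_\beta+\delta$, and to zero if $a\le a_\beta-\delta$.
\item[(ii)] The credibility $\Pi(f\in\Pic_N|X)$ tends in probability to one if $a\ge1/\rho_\beta+\delta$, and to zero if $a\le1/\rho_\beta-\delta$.
\item[(iii)] The picture contains the band $\hat f\pm(1-o_P(1))\hat s\sqrt{2\log N}$. At any point $x$ that is independent of the draws given $X$, the endpoints of $\Pic_N(x)$ are $\hat f(x)\pm(1+o_P(1))\hat s\sqrt{2\log N}$.
\item[(iv)] With probability tending to one, $|\Pic_N|\lesssim n^{-\beta/\rho_\beta}\sqrt{\log n}$.
\end{itemize}
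\end{theorem}

\begin{proof}
Write $k=k_\beta$, and let $f_{N+1}$ be one more posterior draw. We shall show that
\begin{align}
\|\hat f-f_0\|_\infty&=(1+o_P(1))\,\hat s\sqrt{2a_\beta\log n},\label{err}\\
\|\hat f-f_{N+1}\|_\infty&=(1+o_P(1))\,\hat s\sqrt{2\log k}.\label{fresh}
\end{align}
Then (i) and (ii) follow from (iii): use its first part for the limits one, and its second part, at a point where the norm is attained, for the limits zero.

\medskip\noindent\emph{Step 1: location of $\alpha$.}
Write $Y_i=\sqrt nX_i=\mu_i+Z_i$. Minus twice the log marginal likelihood is $\sum_i[\log(1+\lambda_i)-q_iY_i^2]$. Up to a term free of $\alpha$, this equals
\[
L(\alpha)=\sum_i\bigl[\log(1+\lambda_i)-q_iZ_i^2+(1-q_i)(\mu_i^2+2\mu_iZ_i)\bigr].
\]
Its mean is $m(\alpha)=\sum_i[\log(1+\lambda_i)-q_i]+\sum_i(1-q_i)\mu_i^2$. The first sum is of the order $k_\alpha$, by comparison with an integral. In the second sum $1-q_i\asymp\min(1,(i/k_\alpha)^{\rho_\alpha})$. We bound it below by the terms $k_\alpha\le i\le Ck_\alpha$, using self-similarity, and above by applying \eqref{tail} to dyadic blocks. This gives
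\begin{equation}\label{mean}
m(\alpha)\gtrsim k_\alpha+nk_\alpha^{-2\beta-2p},\quad\text{with the reverse inequality if }|\alpha-\beta|\le1/4.
\end{equation}

We have $\partial_\alpha q_i=-2q_i(1-q_i)\log i$, where $q_i\log i\lesssim\log n$ and $\sum_iq_i\log i\lesssim k_\alpha\log n$. It follows that $|m'|\lesssim m\log n$, and that $L$ and $L'$ have variances $O(m)$ and $O(m\log^2n)$. All moments of Gaussian polynomials of degree two are comparable. Bound the supremum of $|L/m-1|$ by its value at $\alpha_0$ plus the integral of the absolute derivative. Then every $L^q$-norm of this supremum is $O(k_A^{-1/2}\log n)$. Hence, for every $b$,
\begin{equation}\label{conc}
P_{f_0}\Bigl(\sup_\alpha|L(\alpha)/m(\alpha)-1|>1/2\Bigr)=O(n^{-b}).
\end{equation}

Let $W=\{\alpha:|\alpha-\beta|\le C_0/\log n\}$. On $W$ we have $k_\alpha\asymp k$. For large $C_0$, \eqref{mean} gives $m(\alpha)\ge6m(\beta)$ off $W$. Therefore, with probability tending to one, the set
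\[
\A=\{\alpha:\ L(\alpha)\le\min L+\log^2n\}
\]
is contained in $W$. It contains $\hat\alpha$. Furthermore, $\sup_\alpha|L'|\le2\sum_iq_i(\alpha_0)(1+Y_i^2)\log i$, which has mean $O(n\log n)$. So $L\le\min L+1$ on an interval of length $n^{-2}$, with probability tending to one, and the hierarchical posterior gives mass $O(n^2e^{-(\log n)^2/2})$ to $\A^c$. From now on we may assume that all $N+1$ draws are made conditionally on $\alpha\in\A$.

\medskip\noindent\emph{Step 2: the two schemes use the same $\alpha$.}
The interval $W$ is too long for an exact exponent, and $m$ need not have a well-separated minimum. We show by perturbing the data that nevertheless
\begin{equation}\label{diam}
P_{f_0}\bigl(\operatorname{diam}\A>k^{-1/16}\bigr)\to0.
\end{equation}
For $j=0,\dots,J=\lceil k^{1/8}\rceil$, multiply the $Y_i$ with $k<i\le2k$ by $(1+v_j)^{1/2}$, where $v_j=jk^{-3/4}$. Since $\sum_{k<i\le2k}\mu_i^2\lesssim k$, the Kullback--Leibler divergence between the perturbed and original laws is $O(kv_j^2)=O(k^{-1/4})$. Up to a constant, the criterion becomes $L+v_jH$, with $H(\alpha)=-\sum_{k<i\le2k}q_iY_i^2$. With probability tending to one $\sum_{k<i\le2k}Y_i^2\ge k/2$, and then $H'\gtrsim k\log n$ on $W$.

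Let $\A_j$ be the set of points of $W$ at which $L+v_jH$ is within $\log^2n$ of its minimum over $W$. For $\alpha\in\A_j$ and $\alpha'\in\A_{j+1}$, adding the two defining inequalities gives $k^{-3/4}(H(\alpha')-H(\alpha))\le2\log^2n$. Thus $\max\A_{j+1}\le\min\A_j+O(k^{-1/4}\log n)$. The diameters telescope, and
\[
\frac1J\sum_{j=1}^J\operatorname{diam}\A_j\lesssim\frac1J+k^{-1/4}\log n\lesssim k^{-1/8}.
\]
Hence the average over $j$ of $P_{f_0}(\operatorname{diam}\A_j>k^{-1/16})$ tends to zero. By Pinsker's inequality these probabilities differ from the one for $j=0$ by $o(1)$, uniformly in $j$. As $\A_0=\A$ with probability tending to one, \eqref{diam} follows.

For $\alpha\in W$ and large $n$ we have $q_i(1-q_i)\lesssim\min(i/k,k/i)^{1+\beta+2p}$. Together with \eqref{tail}, this gives $\E\sup_W\|\partial_\alpha\hat f_\alpha\|_2^2\lesssim k^{-2\beta}\log^2n$. Moreover, $\sup_\alpha\|\hat f_\alpha\|_2=\|\hat f_{\alpha_0}\|_2=O_P(1)$, so that $\A^c$ contributes negligibly to the hierarchical mean. For both schemes we obtain
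\begin{equation}\label{centre}
\sup_{\alpha\in\A}\|\hat f_\alpha-\tilde f\|_2=O_P\bigl(k^{-\beta-1/16}\log n\bigr).
\end{equation}

\medskip\noindent\emph{Step 3: the error of the mean.}
With $t_\alpha^2=\sum_iq_i\sigma_i^2$ and $c_i=q_i^{1/2}\sigma_i/t_\alpha$,
\[
\hat f_\alpha-f_0=-\sum_i(1-q_i)\theta_{0,i}\phi_i+t_\alpha V_\alpha,\qquad V_\alpha=\sum_ic_iZ_i\phi_i.
\]
The sequences $c_i^2$ and $\sigma_i^2/s_\alpha^2$ sum to one, are unimodal, and are $O(1/k)$ for $\alpha\in W$. So their total variations are $O(1/k)$. Comparison with integrals gives, uniformly in $\alpha$,
\begin{equation}\label{ratio}
s_\alpha^2\sim\frac{k_\alpha^{1+2p}}n\int_0^\infty\frac{y^{2p}\,dy}{1+y^{\rho_\alpha}},\qquad
\frac{t_\alpha^2}{s_\alpha^2}\sim\frac{\int_0^\infty y^{2p}(1+y^{\rho_\alpha})^{-2}dy}{\int_0^\infty y^{2p}(1+y^{\rho_\alpha})^{-1}dy}=\frac{2\alpha}{\rho_\alpha}.
\end{equation}
The last equality follows by substituting $y^{\rho_\alpha}$, which turns both integrals into Beta integrals. In particular $s_\alpha\asymp k^{-\beta}$ on $W$, and $s_\alpha/\hat s\to1$ uniformly on $\A$ by \eqref{diam}.

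To bound the bias, split $f_0$ into its even and odd parts, which have $C^\beta$-norm at most $M$. The bias multiplies their frequency $j\ge1$ by $\omega(2j/k_\alpha)$ and $\omega((2j+1)/k_\alpha)$, where $\omega(y)=y^{\rho_\alpha}/(1+y^{\rho_\alpha})$. For $j\asymp2^l$ and $\nu=0,1,2$, the $\nu$th derivatives of these multipliers are $O(2^{-l\nu}\omega_l)$, with $\omega_l=\min(1,(2^l/k)^{\rho_\alpha})$. After a smooth cut-off and two summations by parts, the corresponding convolution kernels are $O(\omega_l\min(2^l,2^{-l}d(x,0)^{-2}))$, and so have $L^1$-norm $O(\omega_l)$. The constant term contributes $O(\omega_0)$. Hence the uniform norm of the bias is bounded by a multiple of $\sum_l\omega_l2^{-l\beta}\lesssim k^{-\beta}$. This is of the order $\hat s$, and negligible in \eqref{err}.

Next we show that
\begin{equation}\label{supV}
\|V_\alpha\|_\infty=(1+o_P(1))\sqrt{2\log k},\quad\text{uniformly in }\alpha\in W.
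\end{equation}
We have $\sum_iic_i^2\lesssim k$ and $\sum_i(\partial_\alpha c_i)^2\lesssim\log^2n$. Thus the standard deviation of $V_\alpha(x)-V_{\alpha'}(y)$ is bounded by a multiple of $(k\,d(x,y))^{1/2}+|\alpha-\alpha'|\log n$. For fixed $\epsilon>0$, divide $\T\times W$ into rectangles with sides of the orders $\epsilon^2/k$ and $\epsilon/\log n$. There are $O(k)$ of them. By Dudley's bound the expected oscillation on each is $O(\epsilon)$. By Borell's inequality the largest oscillation is at most a multiple of $\epsilon\sqrt{\log k}$, with probability tending to one.

By \eqref{kernel} the variance of $V_\alpha(x)$ is $1+O(1/k)$. A union bound over the corners of the rectangles therefore gives the upper bound in \eqref{supV}, on letting $\epsilon\downarrow0$. For the lower bound it suffices to treat each of the boundedly many corner values of $\alpha$. At $\lfloor k/\log n\rfloor$ equally spaced points the correlations are $O(1/\log n)$, again by \eqref{kernel}. Slepian's comparison with equicorrelated variables shows that the maximum over these points is at least $(1-o_P(1))\sqrt{2\log k}$.

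Since $(2\beta/\rho_\beta)\log k=a_\beta\log n$, relations \eqref{ratio} and \eqref{supV} prove \eqref{err}. The bounds on the bias and the oscillation, together with \eqref{diam}, also give
\begin{equation}\label{same}
\sup_{\alpha\in\A}\|\hat f_\alpha-\hat f\|_\infty=o_P\bigl(\hat s\sqrt{\log n}\bigr).
\end{equation}

\medskip\noindent\emph{Step 4: the draws.}
Given its value of $\alpha$, a draw equals $\hat f_\alpha+s_\alpha G$, where $G=\sum_i(\sigma_i/s_\alpha)\xi_i\phi_i$ for a standard normal sequence $\xi$. By \eqref{kernel}, the process $G$ obeys the same variance and correlation bounds as $V_\alpha$. With $\nu=\min(\alpha_0,1)$ we have $\sum_ii^\nu\sigma_i^2\lesssim k^\nu s_\alpha^2$, and so $\E(G(x)-G(y))^2\lesssim(k\,d(x,y))^\nu$. Take a grid of mesh of the order $\epsilon^{2/\nu}/k$. As in Step 3, with probability tending to one the oscillation between grid points is at most a multiple of $\epsilon\sqrt{\log n}$, simultaneously for all $N+1$ copies of $G$.

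The argument for \eqref{supV}, combined with \eqref{same}, now gives \eqref{fresh}. A union bound over draws and grid points gives (iv). A union bound over the draws alone shows that, at a point $x$ as in (iii), they are all within $(1+o_P(1))\hat s\sqrt{2\log N}$ of $\hat f(x)$.

\medskip\noindent\emph{Step 5: discarding.}
Put $u=(1-\epsilon)\sqrt{2\log N}$. To finish (iii), it suffices to find for every grid point $x$ a draw in $R$ with $G(x)\ge(1-o(1))u$, and likewise for $-G(x)$. Given $X$ and $\alpha$, let $e$ be the unit vector proportional to $(\sigma_i\phi_i(x))_i$. Then $G(x)=(1+O(1/k))\langle e,\xi\rangle$, and $e_i^2\lesssim\sigma_i^2/s_\alpha^2\lesssim1/k$. Let $P$ be the law of $(\alpha,\xi)$ given $X$, and let $P'$ be the law obtained by shifting $\xi$ to $\xi+ue$. We claim that $R$ does not notice this shift.

Given $\alpha$, membership of $R$ depends only on the variables $|z_i+\xi_i|$, where $z_i$ is the $i$th coefficient of $\hat f_\alpha-\tilde f$ divided by $\sigma_i$. The family of laws of $|N(\sqrt\lambda,1)|$, for $\lambda\ge0$, has bounded Fisher information. Indeed, for $\lambda\le1$ its score $\frac12(y\tanh(\sqrt\lambda y)/\sqrt\lambda-1)$ is bounded in absolute value by $1+y^2$. For $\lambda\ge1$ its information is at most $1/(4\lambda)$, the information of the signed observation. Consequently, the square Hellinger distance between the laws of $(|z_i+\xi_i|)_i$ before and after the shift is bounded by a multiple of
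\[
\sum_i\bigl((z_i+ue_i)^2-z_i^2\bigr)^2\lesssim u^2\sum_ie_i^2z_i^2+u^4\sum_ie_i^4\lesssim\frac{u^2\|\hat f_\alpha-\tilde f\|_2^2}{s_\alpha^2}+\frac{u^4}k.
\]
By \eqref{centre} this tends to zero in probability, uniformly in $x$ and $\alpha\in\A$. Hence $P'(R)\ge\pi_0-o_P(1)$.

Choose a constant $C$ with $P'(|\langle e,\xi\rangle-u|>C)\le\pi_0/4$. On the complementary event $dP/dP'=\exp(u^2/2-u\langle e,\xi\rangle)\ge\exp(-u^2/2-Cu)$. With probability tending to one, therefore,
\[
P\bigl(R,\ \langle e,\xi\rangle\ge u-C\bigr)\ge\tfrac12\pi_0e^{-u^2/2-Cu}=N^{-(1-\epsilon)^2+o(1)}.
\]
The chance that none of the $N$ draws has this property is at most $\exp(-N^{\epsilon})$, for $\epsilon<1$ and large $n$. The same holds with $-e$ in place of $e$. Sum over the $O(k)$ grid points and let $\epsilon\downarrow0$.
\end{proof}

The maximum of $a_\beta$ is $1/(4+8p)$, attained at $\beta=p+1/2$. Thus $n^a$ draws, for any $a>1/(4+8p)$, give an honest band over all the classes $\F_{\beta,M}$, with a width that is minimax up to a logarithmic factor. No constant has to be matched to the class. The exponent cannot be lowered if $p+1/2\in[\beta_1,\beta_2]$, and any fixed number of draws has limiting coverage zero. These are statements about exponents, and they do not certify a particular $N$ at a particular $n$.

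Part (iii) explains why pictures based on different norms look alike: to first order their edges do not depend on the discarding rule. Since $a_\beta<1/\rho_\beta$, parts (i) and (ii) show that the picture becomes a confidence band before it becomes a credible band. Between the two thresholds its coverage tends to one while its posterior probability tends to zero.

The H\"older bound cannot be weakened to the polished tail condition. Step 1 uses only the two-sided bounds on $\sum_{i\ge m}\theta_i^2$, and so applies to $f_0=\sum_jj^{-1/2-\beta}\phi_{2j}$, with $\beta>1/2$. For this function the bias at $x=0$ is at least of the order $k^{1/2-\beta}\asymp\hat s\sqrt k$. The empirical Bayes picture then misses $f_0(0)$ whenever $\log N=o(k)$. This is the loss of $1/2$ between Sobolev and H\"older smoothness that is discussed in \cite{Rej}.

We close with the two examples announced after Corollary~\ref{equiv}. First take the hyperprior density proportional to $\exp(-k_\alpha\log n)$, which adds $2k_\alpha\log n$ to $L$. Let $k_*=(n/\log n)^{1/\rho_\beta}$. By \eqref{mean} and \eqref{conc}, outside an event of probability $O(n^{-b})$ all but $e^{-k_*}$ of the posterior mass lies on an interval of length $O(1/\log n)$ on which $k_\alpha\asymp k_*$. There the bias is $O(k_*^{-\beta})=O(\varepsilon_{n,\beta})$, and $s_\alpha\sqrt{\log n}\asymp\varepsilon_{n,\beta}$. The upper bounds of Steps 3 and 4 and Borell's inequality then give statement (i) of the corollary. The picture for this prior is thus an adaptive band of exactly the minimax order.

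Second, take the single prior $\Pi_\alpha$ with $k_\alpha=k_*$. It satisfies statement (i) for $\beta_1=\beta_2=\beta$. By Anderson's inequality, $\|\hat f_\alpha-f_0\|_\infty$ is stochastically at least $t_\alpha\|V_\alpha\|_\infty$. By \eqref{ratio}, \eqref{supV} and Step 4, coverage then requires $N\ge n^{a_\beta-o(1)}$. So the polynomial order in the general theorem cannot be improved. We do not claim that every prior needs this many draws.

\section{Earlier work}

Low and Ma \cite{LowMa} proposed the envelope of the retained draws as a band, studied it by simulation, and noted that the number of draws has to be specified. We know of no earlier coverage theorem for it. Ray \cite{Ray} compares $\ell^2$- and $\mathbb H$-credible sets and shows that they are asymptotically independent under the posterior. His comparison concerns the sets, and Theorem~\ref{sharp} concerns what is plotted.

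Bayesian confidence bands have been obtained from Bernstein--von Mises theorems in multiscale spaces \cite{CN2,Ray,CM}, and from the explicit form of Gaussian posteriors \cite{Sz,SvdV,YBP,YvdV}. Coverage of enlarged balls has been extended to sieve priors in \cite{RS}; see also \cite{Deep}. These results rely on the structure of the prior, and Theorems~\ref{main} and~\ref{weak} do not. Kleijn \cite{Kl} treats general priors, and turns credible sets with level tending to one into confidence sets by enlarging them, under conditions on prior mass and remote contiguity. The role of self-similarity for adaptive bands is developed in \cite{GN,Bull}.

The closest relative of Theorem~\ref{main} is due to Hoffmann, Rousseau and Schmidt-Hieber \cite{HRS}. By a two-point argument they show that the expected posterior mass outside a uniform ball of minimax radius cannot, in the worst case, decay faster than polynomially. They present this as a limit to posterior concentration. We use the same phenomenon to obtain coverage. For this the mass must be found with high probability, at every true function, at every location and on both sides.

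Step 1 of the proof of Theorem~\ref{sharp} is a version of the analysis of the marginal likelihood in \cite{KSVZ,SVZ}, and the comparison of $t_\alpha$ with $s_\alpha$ goes back to \cite{KVZ}. Step 2 uses an undetectable rescaling of the data in the manner of Chatterjee \cite{Ch}. Step 5 rests on the fact, familiar from Ingster's lower bounds for testing \cite{IS}, that a thinly spread shift cannot be detected from absolute values. The principle that $N$ random points fill out the region where tail probabilities exceed $1/N$ is known from random polytopes \cite{DFM}.

\end{document}
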